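\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Wasserstein Bound\\ for the Distributed ADMM-based Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data behind a posterior distribution are spread over a network, samples must be produced by local computation and messages between neighbors. \citet{tzikas} designed a sampler for this task by adding noise to the alternating direction method of multipliers. Their main theorem bounds the Wasserstein distance from its iterates to the target distribution. We give a short, self-contained proof of that theorem. The proof rests on one inequality between two arbitrary updates of the sampler, which we apply twice: to show that a noiseless update contracts, and to bound how far the noise displaces it. The resulting estimate implies the original one with its original constants. It also has a faster rate, and it needs no condition linking the objective to the network.
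\end{abstract}

\noindent\textbf{Keywords:} distributed sampling, alternating direction method of multipliers, Wasserstein distance, perturbed contraction

\section{Introduction}

Bayesian inference over a network asks a group of agents to sample from a common posterior while each keeps its data private. The consensus alternating direction method of multipliers (C-ADMM) solves the corresponding optimization problem at a linear rate \citep{shi}. \citet{tzikas} turned it into the distributed ADMM-based sampler (D-ADMMS) by placing Gaussian noise inside its proximal update. Their Theorem 3 bounds the distance to the target by a geometrically decaying term plus a constant.

The original proof follows the convergence analysis of C-ADMM with the noise present throughout. Products of the noise with the primal and dual errors then appear, and each needs its own chain of estimates. The outcome is a nonlinear recursion with five auxiliary constants, which must be linearized before it can be summed.

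In this paper, we keep the noise out of the contraction argument. At each iteration we insert the point that the sampler would have reached had the current noise been zero. We compare this point once with the optimum and once with the true iterate. The first comparison involves no noise and the second involves no past error, so there are no products to estimate. Our contributions are the following:
\begin{itemize}
\item We prove Theorem 3 of \citet{tzikas} directly from the definition of the sampler, without quoting any result about ADMM.
\item We obtain it from a stronger bound, which has the rate of the noiseless analysis and holds for every penalty parameter and every connected network.
\end{itemize}

Section 2 discusses earlier work and identifies what we take from it. Sections 3 and 4 recall the sampling problem and the sampler. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

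\section{Related Work}

\textbf{Linear Convergence of C-ADMM.}
The edge variables, the weighted norm and the constant $\delta$ used below, including its optimal value, are due to \citet{shi}, who build on \citet{deng}. Step 2 of Appendix B is their contraction argument, which we write out in full. When the two noises agree, our basic inequality \eqref{eq:basic} is a strongly convex form of the classical firm nonexpansiveness of ADMM \citep{eckstein}. \textit{Allowing the noises to differ lets the same inequality control the perturbation as well.}

\medskip\noindent\textbf{C-ADMM with Noise.}
The closest work is that of \citet{tzikas}, and we know of no other proof of their theorem. From them we take the edge form of the noisy updates, the completion of the square in the noise, and the use of a Gaussian law centered at the optimum as an intermediate distribution. \citet{majzoobi} and \citet{li} study C-ADMM with errors in the transmitted iterates. \textit{All three analyses carry the perturbation through the contraction argument, and all three need an extra condition to obtain a rate below one.}

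\medskip\noindent\textbf{Perturbed Fixed-Point Iterations.}
Comparing an inexact update with the exact update from the same point is an old device, used by \citet{rockafellar} for the proximal point method. In a similar spirit, \citet{ling} bound the tracking error of C-ADMM for time-varying objectives, and \citet{cyffers} analyze private ADMM as a noisy fixed-point iteration. \textit{Our contribution is to apply this device to D-ADMMS and to show that it recovers the full theorem.}

\section{Problem Formulation}

The agents are the vertices $1,\dots,N$ of a simple undirected graph $\mathcal G$, with $N\ge2$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $N_i$, and it holds a differentiable function $f_i:\R^d\to\R$. The set $\mathcal A$ of ordered pairs of neighbors contains each edge in both directions. The target is
\[
\mu^*(x)\propto\exp\Big(-\sum_{i=1}^N f_i(x)\Big),
\]
and $\boldsymbol\mu^*$ denotes the product of $N$ copies of $\mu^*$.

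We write $\mu_A$ for the law of a random vector $A$. The $2$-Wasserstein distance $W(\mu,\mu')$ is the infimum of $(\E\|A-B\|^2)^{1/2}$ over all pairs $(A,B)$ with $\mu_A=\mu$ and $\mu_B=\mu'$. It is a metric on the laws with finite second moment \citep[Chapter 6]{villani}.

\section{Description of the Sampler}

D-ADMMS has one parameter, $\rho>0$. It starts from possibly random points $x_i^{(0)}$ and from dual variables $p_i^{(0)}=0$. At iteration $k+1$, every agent draws an independent $w_i^{(k+1)}\sim\mathcal N(0,I)$ and computes
\begin{align}
x_i^{(k+1)}&=\argmin_x\bigg\{f_i(x)+\langle p_i^{(k)},x\rangle+\rho\sum_{j\in\mathcal N_i}\Big\|x-\frac{x_i^{(k)}+x_j^{(k)}}2+\frac{\sqrt2}{2\rho}w_i^{(k+1)}\Big\|^2\bigg\},\label{eq:primal}\\
p_i^{(k+1)}&=p_i^{(k)}+\rho\sum_{j\in\mathcal N_i}\big(x_i^{(k+1)}-x_j^{(k+1)}\big).\label{eq:dual}
\end{align}
Setting the noise to zero gives C-ADMM. We stack the agents' vectors into $X^{(k)},p^{(k)},w^{(k)}\in\R^{Nd}$.

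\section{Theoretical Analysis of the Sampler}

We first rewrite the sampler in edge variables (Lemma 1). We then state a linear recursion that holds for every realization of the noise (Lemma 2). Summing it gives the main result (Theorem 3).

\subsection{Assumptions, Notation, and the Updates in Edge Variables}

The five assumptions are those of \citet{tzikas}.

\begin{assumption}
Each $f_i$ is strongly convex: there is $m_{f_i}>0$ such that, for all $x,x'$,
\[
\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle\ge m_{f_i}\|x-x'\|^2 .
\]
\end{assumption}
\begin{assumption}
Each $\nabla f_i$ is Lipschitz continuous with constant $M_{f_i}$.
\end{assumption}
\begin{assumption}
Any two agents are joined by a path in $\mathcal G$.
\end{assumption}
\begin{assumption}
The function $\sum_i f_i$ attains its minimum at a single point $x^*$.
\end{assumption}

The function $f(X)=\sum_i f_i(x_i)$ inherits the first two properties, with constants $m_f=\min_i m_{f_i}$ and $M_f=\max_i M_{f_i}\ge m_f$. Define the degree matrix $D$ and the incidence matrices $M_\pm$ by
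\[
(DX)_i=N_ix_i,\qquad (M_\pm^TX)_{(i,j)}=x_i\pm x_j\quad\text{for }(i,j)\in\mathcal A .
\]
Let $\sigma_+=\sigma_{\max}(M_+)$ be the largest singular value of $M_+$, and let $\sigma_-$ be the smallest nonzero singular value of $M_-$. The state of the sampler is $U^{(k)}=(Z^{(k)},\beta^{(k)})$, where
\[
Z^{(k)}=\tfrac12M_+^TX^{(k)},\qquad \beta^{(k+1)}=\beta^{(k)}+\tfrac\rho2M_-^TX^{(k+1)},\qquad M_-\beta^{(0)}=p^{(0)} .
\]

\begin{assumption}
The initial multiplier $\beta^{(0)}$ belongs to $\operatorname{range}(M_-^T)$.
\end{assumption}

The initialization $p^{(0)}=0$ corresponds to $\beta^{(0)}=0$, but any $\beta^{(0)}$ allowed by Assumption 5 will do. We measure states in the norm $\|\cdot\|_G$, and we rescale the noise:
\[
\|(Z,\beta)\|_G^2=\rho\|Z\|^2+\frac1\rho\|\beta\|^2,\qquad \eta^{(k)}=\frac{1}{\sqrt2\,m_f}Dw^{(k)} .
\]
We call $(X,U')$, with $U'=(Z',\beta')$, an \emph{update of $U=(Z,\beta)$ with noise $\eta$} if
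\begin{equation}\label{eq:update}
\nabla f(X)+2m_f\eta=\rho M_+(Z-Z')-M_-\beta',\qquad Z'=\tfrac12M_+^TX,\qquad \beta'=\beta+\tfrac\rho2M_-^TX .
\end{equation}
Finally, let $X^*=(x^*,\dots,x^*)$ and $Z^*=\frac12M_+^TX^*$.

\begin{lemma}\label{lem:edge}
Let Assumptions 1--5 hold.
\begin{enumerate}
\item[(i)] Whatever value $w^{(k+1)}$ takes, $(X^{(k+1)},U^{(k+1)})$ is an update of $U^{(k)}$ with noise $\eta^{(k+1)}$, and $\beta^{(k+1)}\in\operatorname{range}(M_-^T)$.
\item[(ii)] Exactly one $\beta^*\in\operatorname{range}(M_-^T)$ satisfies $\nabla f(X^*)+M_-\beta^*=0$. With $U^*=(Z^*,\beta^*)$, the pair $(X^*,U^*)$ is an update of $U^*$ with noise $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{A Pathwise Recursive Inequality}

For $\kappa>1$ and $\rho>0$, put
\begin{equation}\label{eq:delta}
\delta=\min\Bigg\{\frac{(\kappa-1)\sigma_-^2}{\kappa\sigma_+^2},\ \frac{m_f}{\frac{\rho\sigma_+^2}{4}+\frac{\kappa M_f^2}{\rho\sigma_-^2}}\Bigg\},\qquad q=\frac1{\sqrt{1+\delta}}<1 .
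\end{equation}

\begin{lemma}\label{lem:rec}
Let Assumptions 1--5 hold. For every $k\ge0$ and every realization of the noise,
\begin{align}
\|U^{(k+1)}-U^*\|_G&\le q\,\|U^{(k)}-U^*\|_G+\sqrt{m_f}\,\|\eta^{(k+1)}\|,\label{eq:recU}\\
\|X^{(k+1)}-X^*+\eta^{(k+1)}\|&\le\frac1{\sqrt{m_f}}\|U^{(k)}-U^*\|_G+\|\eta^{(k+1)}\|.\label{eq:recX}
\end{align}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{The Main Result}

The bounds involve three quantities:
\[
W_k=\big(\E\|U^{(k)}-U^*\|_G^2\big)^{1/2},\qquad
\nu=\big(\E\|\eta^{(k+1)}\|^2\big)^{1/2},\qquad
\Delta=W\big(\mu_{X^*-\eta^{(k+1)}},\boldsymbol\mu^*\big).
\]
Neither $\nu$ nor $\Delta$ depends on $k$. Since $U^*$ is deterministic, $W_k$ is the distance that \citet{tzikas} denote by $W_G(\mu_{U^{(k)}},\mu_{U^*})$.

The remaining notation serves only to state their bound. Let $\tau_f=M_f/m_f$ and $\tau_G=\sigma_+/\sigma_-$, and let
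\begin{gather*}
a=\frac{2m_f+1}{2m_f(1+\delta)},\qquad b=\frac1{2(1+\delta)},\qquad c=\frac{2\sqrt2\,\delta}{(1+\delta)\sigma_-^2},\\
\tilde d=\frac{\rho\,\sigma_{\max}^2(M_-)}2,\qquad e=\frac{2\delta}{(1+\delta)\rho\sigma_-^2}.
\end{gather*}
For $w\sim\mathcal N(0,I_{Nd})$ and $\bar w=\big(\frac1{\sqrt2m_f}+\sqrt2\big)\|Dw\|$, let
\begin{align*}
y&=\frac{2b}{\sqrt{m_f}}\bar w+\Big(c\,\sigma_{\max}(M_-)\sqrt\rho+\frac{c\tilde d}{\sqrt{m_f}}\Big)\|Dw\|,\\
r&=\frac{\sqrt2\,b}{m_f}\bar w\|Dw\|+b\bar w^2+\frac b{2m_f^2}\|Dw\|^2+\frac{\sqrt2\,c\tilde d}{m_f}\|Dw\|^2-e\|Dw\|^2 .
\end{align*}

\begin{theorem}\label{thm:main}
Let Assumptions 1--5 hold.
\begin{enumerate}
\item[(i)] For all $\kappa>1$, $\rho>0$ and $k\ge0$,
\begin{equation}\label{eq:new}
W(\mu_{X^{(k+1)}},\boldsymbol\mu^*)\le\frac{q^k}{\sqrt{m_f}}W_0+\frac\nu{1-q}+\nu+\Delta .
\end{equation}
\item[(ii)] Whenever $a<1$, and $Y,R\ge0$ are upper bounds on $\E y$ and $\E r$ respectively, we have for all $k\ge0$
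\begin{equation}\label{eq:old}
W(\mu_{X^{(k+1)}},\boldsymbol\mu^*)\le\frac{(\sqrt a)^k}{\sqrt{m_f}}W_0+\frac1{\sqrt{am_f}}\frac Y{1-\sqrt a}+\frac1{\sqrt{m_f}}\frac{\sqrt R}{1-\sqrt a}+\nu+\Delta .
\end{equation}
\item[(iii)] If $\tau_f^{-1}\sqrt{\tau_f^{-2}+4\tau_G^{-2}}-\tau_f^{-2}>m_f^{-1}$, then $a<1$ for some $\kappa>1$ and $\rho>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Parts (ii) and (iii) together are Theorem 3 of \citet{tzikas}. Part (i) is stronger. Its rate $q$ is smaller than $\sqrt a$, its right-hand side is at most that of \eqref{eq:old} with the $Y$ term deleted, and it does not require $a<1$. For example, on a ring of five agents with $m_f=2$, \citet{tzikas} report that their condition requires $\tau_f<1.23$, whereas \eqref{eq:new} holds for every $\tau_f$.

In Appendix B of \citet{tzikas}, a factor $1/\rho$ in the coefficient that becomes $c$ is present in Step 2.1 but absent in Step 2.3. We have stated $c$ as it is printed there. Our proof uses only $c\ge0$, so \eqref{eq:old} holds with or without this factor.

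\section{Conclusions and Future Work}

The Wasserstein bound for D-ADMMS follows from two uses of one inequality and a geometric series. Separating the noise from the contraction also shows that a bound of this form needs no condition on $m_f$, $\tau_f$ and $\tau_G$. Like the original bound, \eqref{eq:new} has a constant part, so it guarantees convergence only to a neighborhood of the target. A sharp description of the sampler's bias would require a finer analysis.

\appendix

\section{Proof of Lemma 1}

(i) The definition of $M_\pm$ gives $\frac12(M_\pm M_\pm^TX)_i=\sum_{j\in\mathcal N_i}(x_i\pm x_j)$. Hence $M_-\beta^{(k)}$ obeys the recursion \eqref{eq:dual}, and $p^{(k)}=M_-\beta^{(k)}$ for all $k$. The strongly convex problem \eqref{eq:primal} has a unique solution, which satisfies
\begin{align*}
\nabla f_i(x_i^{(k+1)})+\sqrt2N_iw_i^{(k+1)}
&=\rho\sum_{j\in\mathcal N_i}\big(x_i^{(k)}+x_j^{(k)}-2x_i^{(k+1)}\big)-p_i^{(k)}\\
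&=\rho\sum_{j\in\mathcal N_i}\big(x_i^{(k)}+x_j^{(k)}-x_i^{(k+1)}-x_j^{(k+1)}\big)-p_i^{(k+1)},
\end{align*}
where the second line uses \eqref{eq:dual}. This is block $i$ of the first equation in \eqref{eq:update}. The other two equations hold by definition. The multiplier starts in $\operatorname{range}(M_-^T)$, and all its increments lie there.

(ii) Since $\mathcal G$ is connected, $\ker M_-^T$ consists of the vectors whose $N$ blocks are equal. The vector $\nabla f(X^*)$ is orthogonal to these because $\sum_i\nabla f_i(x^*)=0$, so it lies in $\operatorname{range}(M_-)$. As $M_-$ maps $\operatorname{range}(M_-^T)$ bijectively onto $\operatorname{range}(M_-)$, the multiplier $\beta^*$ exists and is unique. Together with $M_-^TX^*=0$, this gives \eqref{eq:update}.\qed

\section{Proof of Lemma 2}

Let $(\hat X,\hat U)$ be the result of iteration $k+1$ when $w^{(k+1)}$ is replaced by zero. By Lemma 1, it is an update of $U^{(k)}$ with noise $0$, and its multiplier lies in $\operatorname{range}(M_-^T)$.

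\subsection*{Step 1: An inequality between any two updates}

Take two updates. Write $x$, $g$, $\eta$, $u=(z,\lambda)$ and $u'=(z',\lambda')$ for the differences between their values of $X$, $\nabla f(X)$, the noise, $U$ and $U'$. Subtracting the two copies of \eqref{eq:update} gives
\begin{equation}\label{eq:diff}
g+2m_f\eta=\rho M_+(z-z')-M_-\lambda',\qquad M_+^Tx=2z',\qquad M_-^Tx=\tfrac2\rho(\lambda'-\lambda).
\end{equation}
Take the inner product of the first equation with $x$ and substitute the other two:
\[
\langle x,g+2m_f\eta\rangle=2\rho\langle z',z-z'\rangle+\tfrac2\rho\langle\lambda',\lambda-\lambda'\rangle=\|u\|_G^2-\|u'\|_G^2-\|u-u'\|_G^2 .
\]
By strong convexity, the left side is at least $m_f\|x\|^2+2m_f\langle x,\eta\rangle=m_f\|x+\eta\|^2-m_f\|\eta\|^2$. Therefore
\begin{equation}\label{eq:basic}
\|u'\|_G^2+\|u-u'\|_G^2+m_f\|x+\eta\|^2\le\|u\|_G^2+m_f\|\eta\|^2 .
\end{equation}

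\subsection*{Step 2: Same noise, different states}

Compare $(\hat X,\hat U)$ with $(X^*,U^*)$, so that $\eta=0$ and $u=U^{(k)}-U^*$. Here $\lambda'\in\operatorname{range}(M_-^T)$ and $\|g\|\le M_f\|x\|$, so \eqref{eq:diff} gives
\[
\|z'\|\le\tfrac12\sigma_+\|x\|,\qquad \sigma_-\|\lambda'\|\le\|M_-\lambda'\|\le M_f\|x\|+\rho\sigma_+\|z-z'\| .
\]
Square these bounds, using $(s+t)^2\le\kappa s^2+\frac\kappa{\kappa-1}t^2$, and then apply the definition of $\delta$:
\[
\|u'\|_G^2\le\Big(\frac{\rho\sigma_+^2}4+\frac{\kappa M_f^2}{\rho\sigma_-^2}\Big)\|x\|^2+\frac{\kappa\sigma_+^2}{(\kappa-1)\sigma_-^2}\,\rho\|z-z'\|^2\le\frac{m_f\|x\|^2+\|u-u'\|_G^2}{\delta} .
\]
Now \eqref{eq:basic} yields $(1+\delta)\|u'\|_G^2\le\|u\|_G^2$ and $m_f\|x\|^2\le\|u\|_G^2$, that is,
\begin{equation}\label{eq:contract}
\|\hat U-U^*\|_G\le q\,\|U^{(k)}-U^*\|_G,\qquad\|\hat X-X^*\|\le\frac1{\sqrt{m_f}}\|U^{(k)}-U^*\|_G .
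\end{equation}

\subsection*{Step 3: Same state, different noises}

Compare $(X^{(k+1)},U^{(k+1)})$ with $(\hat X,\hat U)$, so that $u=0$ and $\eta=\eta^{(k+1)}$. Then \eqref{eq:basic} gives at once
\begin{equation}\label{eq:displace}
\|U^{(k+1)}-\hat U\|_G\le\sqrt{m_f}\,\|\eta^{(k+1)}\|,\qquad\|X^{(k+1)}-\hat X+\eta^{(k+1)}\|\le\|\eta^{(k+1)}\| .
\end{equation}
By the triangle inequality, \eqref{eq:contract} and \eqref{eq:displace} imply \eqref{eq:recU} and \eqref{eq:recX}.\qed

\section{Proof of Theorem 3}

\subsection*{Step 1: Summing the recursion}

We may assume $W_0<\infty$. Minkowski's inequality turns \eqref{eq:recU} into $W_{k+1}\le qW_k+\sqrt{m_f}\,\nu$, so $W_k\le q^kW_0+\sqrt{m_f}\,\nu/(1-q)$. The pair $(X^{(k+1)},X^*-\eta^{(k+1)})$ is a coupling of its two marginals, so \eqref{eq:recX} gives in the same way
\[
W\big(\mu_{X^{(k+1)}},\mu_{X^*-\eta^{(k+1)}}\big)\le\frac{W_k}{\sqrt{m_f}}+\nu\le\frac{q^k}{\sqrt{m_f}}W_0+\frac\nu{1-q}+\nu .
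\]
The triangle inequality for $W$ proves (i).

\subsection*{Step 2: Recovering the original constants}

Since $q\le\sqrt a<1$ and $Y\ge0$, part (ii) follows from (i) once we show that $R\ge m_f\nu^2$.

The matrix $M_+$ is the entrywise absolute value of $M_-$, so $\sigma_-\le\sigma_{\max}(M_-)\le\sigma_+$. The first entry of the minimum in \eqref{eq:delta} therefore gives $\delta<1$. The second entry gives $\delta\le m_f\rho\sigma_-^2/(\kappa M_f^2)\le\rho\sigma_-^2/m_f$, and hence $e\le\frac{2}{m_f(1+\delta)}$. The first three terms of $r$ form a square and the fourth is nonnegative, so
\[
r\ge b\Big(\bar w+\frac{\|Dw\|}{\sqrt2\,m_f}\Big)^2-e\|Dw\|^2
\ge\frac{(1+m_f^{-1})^2-2m_f^{-1}}{1+\delta}\|Dw\|^2
\ge\frac{\|Dw\|^2}{m_f}.
\]
The last inequality uses $1+m_f^{-2}\ge2m_f^{-1}$ and $1+\delta<2$. Taking expectations gives $R\ge2m_f\nu^2$, which proves (ii).

\subsection*{Step 3: Choosing the parameters}

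Let $t=\frac12\big(\tau_f^{-1}\sqrt{\tau_f^{-2}+4\tau_G^{-2}}-\tau_f^{-2}\big)$. This is the positive root of $(\tau_f\tau_Gt)^2+\tau_G^2t=1$. Choose
\[
\kappa=\frac1{(\tau_f\tau_Gt)^2}>1,\qquad\rho=\frac{2m_f}{t\sigma_+^2}.
\]
The first entry in \eqref{eq:delta} is $(1-1/\kappa)/\tau_G^2=t$. Both summands in the denominator of the second entry equal $m_f/(2t)$, so that entry is also $t$. Thus $\delta=t$. The hypothesis of (iii) now reads $2m_f\delta>1$, which is equivalent to $a<1$.\qed

\end{document}
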